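# On the Makespan of Generalized Sliding-Tile Puzzles with Nearby Goals and Arbitrarily Placed Escorts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized sliding-tile puzzle (GSTP) of Gozon and Yu, labeled square tiles slide synchronously into empty cells, called escorts, and no tile may follow another around a corner. We ask how long a feasible reconfiguration can take when the escorts start on a given set $E$ of cells and every tile is within distance $d$ of its goal. For obstacle-free $n\times n$ boards, we determine this worst-case makespan up to an absolute constant factor, for every $E$ and every $1\le d<n$, in terms of an isoperimetric ratio of $E$. A plan meeting the bound can be computed in polynomial time. With one escort, the answer is $\Theta(n^2\log(d+1)/\log n)$. For $N\ge2$ tiles on the unbounded grid, the worst case over all starts is $\Theta\big(d+N^{1/4}\sqrt{\log(d+1)/\log N}\big)$, and the largest factor by which the corner-following constraint lengthens an optimal plan is $\Theta(N^{1/4}/\sqrt{\log N})$.

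## 1 Introduction

The *generalized sliding-tile puzzle*, or GSTP (Gozon and Yu 2024a), extends the 15-puzzle to large boards with any number of escorts and with simultaneous moves. It differs from classical multi-agent pathfinding (MAPF) in one rule, the *corner-following constraint* (CFC): a tile may enter a cell that is being vacated only if both tiles travel in the same direction. Closely packed shelves and parking pallets obey this rule. Gozon and Yu showed that a full $n\times n$ board with $k$ escorts can be sorted in $O(n^2/k+n)$ steps, and that this is tight for random instances.

In a random instance, most tiles must cross much of the board. In many tasks, however, each tile has to travel only a short distance $d$. Without CFC, such a task takes $O(d)$ steps even if no cell is empty (Demaine et al. 2019). With CFC, every motion needs an escort, so both the number and the location of the escorts should matter. This leads to our question:

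> *Given the cells $E$ where the escorts start, how large can the optimal makespan be if every tile is within distance $d$ of its goal?*

For intuition, consider a solid $m\times m$ block of tiles in open space, in which many neighboring pairs are to be exchanged. Specifying the pairs takes about $m^2$ bits. At most $O(mt)$ escorts can enter the block in $t$ steps, and the move of one escort in one step is described by $O(\log m)$ bits. This suggests $mt^2\log m=\Omega(m^2)$, although no tile needs to end more than one cell from its start. We show that this obstruction, applied to the worst region of the board, is the only one besides distance.

Our contributions, all for obstacle-free square boards or the unbounded grid, are as follows.

- For every $E$ and $1\le d<n$, the worst optimal makespan of a feasible instance is $\Theta(d+\tau(E,d))$. The quantity $\tau(E,d)$ is defined in Sec. 3.2 and is computable by minimum cuts. The upper bound is attained by a polynomial-time algorithm.
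- We evaluate this bound for one escort and for worst-case, evenly spread and random layouts (Table 1). In particular, a single escort solves every feasible instance with bounded $d$ in $O(n^2/\log n)$ steps, even if all $n^2-1$ tiles are misplaced.
- For every $E$, the largest ratio between the optimal makespans with and without CFC is $\Theta(\tau(E,1))$. For $N$ tiles on the unbounded grid, its maximum over all starts is $\Theta(N^{1/4}/\sqrt{\log N})$.

These bounds concern the worst goal for a given start. They do not approximate the optimum of each individual instance.

## 2 Related Work

Gozon and Yu (2024a) proved that minimizing GSTP makespan is NP-hard and gave the bounds mentioned above. They later treated colored tiles (Gozon and Yu 2024b). Their upper bounds do not depend on the distances to the goals or on the positions of the escorts. We use one algorithm from each paper as a subroutine. The same motion model, on the unbounded grid, was the subject of the 2021 CG:SHOP challenge (Fekete et al. 2022).

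The ratio of makespan to maximum start–goal distance is called *stretch*. Demaine et al. (2019) achieved constant stretch on grids without CFC, and Fekete et al. (2024) studied that model in polyomino domains. For $N$ densely packed disks in continuous motion, Demaine et al. bounded the worst stretch between $\Omega(N^{1/4})$ and $O(N^{1/2})$. Their lower bound, like ours, uses the limited rate at which free space enters a cluster. McManamon and Yu (2026) give counting lower bounds for synchronous pebble motion without CFC, and on expanders they deliver vacancies in parallel and then undo the delivery. Preparing, exchanging and undoing is also the principle of Push and Swap (Luna and Bekris 2011).

Several ingredients of our algorithm have earlier sources. Saving a logarithmic factor by operating on products of row sets and column sets is the method of Demaine et al. (2011) for Rubik's cubes. The underlying matrix decomposition goes back to Lupanov (1956), and to Nechiporuk (1963) for sparse matrices. Lemma 5.6 adapts to CFC the scheme of Demaine et al. (2019), which divides the traffic between boxes into preloaded batches. Lemma 5.7 uses the temporally repeated flows of Ford and Fulkerson (1958).

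## 3 Preliminaries

### 3.1 The Generalized Sliding-Tile Puzzle

The board is the $n\times n$ grid graph, $n\ge3$, with cell set $V$. It holds $N\ge1$ labeled tiles on distinct cells, and the other $k=n^2-N\ge1$ cells are *escorts*. In one step, each tile waits or moves to an adjacent cell, subject to two rules:

- No two tiles end the step on the same cell.
- If a tile enters a cell that another tile leaves in that step, the two move in the same direction.

An *instance* consists of a start and a goal configuration. The *makespan* of a plan is its number of steps. Distances are measured in the $\ell_\infty$ norm. The *displacement* of an instance is the largest distance from a tile's start to its goal, and its *layout* is the set $E$ of cells that are empty at the start.

For an integer $1\le d<n$, let $M(E,d)$ be the largest optimal makespan of a feasible instance with layout $E$ and displacement at most $d$. The goal may have a different set of empty cells.

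Plans can be reversed, and plans confined to disjoint sets of cells can run simultaneously. We may fill escorts with *dummy* tiles, since erasing tiles from a plan leaves it valid. In a *jump*, a straight train of tiles advances one cell, so that the escort at its head reappears at its tail. The *rim* of a rectangle is its outermost layer of cells. We write $\log$ for the binary logarithm.

### 3.2 Escort Supply and the Main Theorem

For $S\subseteq V$, let $\partial S$ be the set of grid edges between $S$ and $V\setminus S$. During $t$ steps, $S$ never contains more than $|E\cap S|+t|\partial S|$ escorts. Accordingly, define the *supply*

$$\rho_E(t)=\min_{\emptyset\ne S\subseteq V}\frac{|E\cap S|+t|\partial S|}{|S|},$$

and let $\tau(E,d)$ be the least integer $t\ge1$ with

$$t\,\rho_E(t)\log(t+1)\ \ge\ \log(d+1).\tag{1}$$

The supply is nondecreasing in $t$ and lies in $[1/n^2,k/n^2]$, so $\tau\le n^2$. Testing whether $\rho_E(t)\ge\lambda$ amounts to minimizing $|E\cap S|+t|\partial S|-\lambda|S|$, which is a minimum cut problem. Hence $\tau$ is computable in polynomial time.

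**Theorem 3.1.** *For every layout $E$ on the $n\times n$ board and every $1\le d<n$,*

$$M(E,d)=\Theta\big(d+\tau(E,d)\big),$$

*with absolute implied constants.*

The two directions are Theorems 4.1 and 5.1. Both use a standard isoperimetric inequality.

**Lemma 3.2.** *If a $b\times b$ square $B$ contains $\beta$ edges of $\partial S$, then $\min(|B\cap S|,|B\setminus S|)\le\min(\beta^2,b\beta)$.*

*Proof.* This is trivial if $\beta\ge b$. Otherwise, call a row or column of $B$ *mixed* if it meets both $S$ and its complement. There are unmixed rows and unmixed columns. Since these cross, they all lie in $S$ or all lie outside $S$. Each cell of the other kind lies in a mixed row and a mixed column, so there are at most $\beta^2\le b\beta$ such cells. ∎

### 3.3 Feasibility and Known Makespan Bounds

On a rectangle with sides at least 3, every instance with two or more escorts is feasible. An instance with one escort, placed on the same cell at start and goal, is feasible exactly when its permutation is even (Wilson 1974; Gozon and Yu 2024a). We use the following two results, both of which come with polynomial-time algorithms.

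**Theorem 3.3** (Gozon and Yu 2024a). *A feasible instance with $k$ escorts on an $m_1\times m_2$ board can be solved in $O(m_1m_2/k+m_1+m_2)$ steps.*

**Theorem 3.4** (Gozon and Yu 2024b, Theorem 5). *Fix $0<\alpha<2$. On a board with sides $\Theta(s)$ and one escort, let $\Theta(s^\alpha)$ tiles be black and the rest white, with tiles of equal color interchangeable. Any configuration can be turned into any other in $O((s+s^\alpha)\log s)$ steps.*

**Corollary 3.5.** *Fix $1\le\alpha<2$. On a board with sides $\Theta(s)$, a feasible instance with $O(s^\alpha)$ misplaced tiles can be solved in $O(s^\alpha\log s)$ steps.*

*Proof.* After at most two jumps each, the start and goal both have an escort in the top left corner, and they still differ on $O(s^\alpha)$ cells. Fill the other escorts with dummies. Color black the contents of $\Theta(s^\alpha)$ cells, including every cell where the configurations differ and, if $k\ge2$, a cell holding a dummy.

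Theorem 3.4 gives a sequence of jumps that takes the escort and all black tiles into a strip of $O(s^{\alpha-1})$ rows. Apply it to both configurations. The results agree outside the strip. Inside the strip they form a feasible instance, because either there is a second escort or the permutation is conjugate to an even one. Solve this instance by Theorem 3.3, and undo the jumps applied to the goal. ∎

### 3.4 Tilings and Beneš Networks

For an integer $1\le s\le n$, take the largest $j$ with $n/2^j\ge s$, and cut the board after the rows and columns numbered $\lfloor in/2^j\rfloor$. The resulting *boxes* form the *$s$-tiling*, and their sides lie in $[s,2s]$. For $s>n$, the $s$-tiling has one box. The $s$-tiling refines the $s'$-tiling whenever $s\le s'$.

We also use the fact that every permutation is a product of two involutions supported within its support, and the following classical theorem.

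**Theorem 3.6** (Beneš 1965). *Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ layers, computable in time polynomial in $2^\ell$. Each layer exchanges disjoint pairs that differ in one coordinate, and this coordinate depends only on the index of the layer.*

## 4 The Makespan Lower Bound

**Theorem 4.1.** $M(E,d)=\Omega(d+\tau(E,d))$.

*Proof.* First, $M(E,d)\ge d/2$. If $k\ge2$, exchange a tile with the contents of a cell at distance $\min(d,\lfloor n/2\rfloor)$. If $k=1$, cycle three occupied corners of a square of side $d+1$.

Put $b=d+1$, $t=\max(M(E,d),b)$ and $\rho=\rho_E(t)$. It suffices to prove

$$t\rho\log(t+1)=\Omega(\log b),\tag{2}$$

because a constant multiple of $t$ then satisfies (1). If $\rho>1/32$, then (2) is immediate. Assume $\rho\le1/32$, and let $S$ attain the minimum defining $\rho$.

*There are many goals.* Cover the board by four families of disjoint $b\times b$ squares, one family aligned with each corner. Fix a family that covers at least $|S|/4$ cells of $S$. Call a square *full* if more than half of its cells lie in $S\setminus E$. A square $B$ that is not full falls under one of two cases.

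- $|B\setminus S|\ge b^2/4$. Then $|B\cap S|\le3b\beta$ by Lemma 3.2, where $\beta$ counts the edges of $\partial S$ in $B$.
- $|B\cap S\cap E|\ge b^2/4$. Then $|B\cap S|\le4|B\cap S\cap E|$.

Such squares together cover at most $4(|E\cap S|+t|\partial S|)=4\rho|S|\le|S|/8$ cells of $S$. Hence there are at least $|S|/(8b^2)$ full squares.

Each full square contains more than $b^2/2$ tiles of $S$, and so at least three. Applying an arbitrary even permutation to these tiles in every full square gives $2^{\Omega(|S|\log b)}$ feasible goals of displacement at most $d$. These goals differ on $S$, and each is reached by a plan of $t$ steps.

*There are few plans.* For a plan of $t$ steps, record the following:

- for each step and direction, the cells of $S$ whose tiles move in that direction;
- for each step and edge of $\partial S$, the label of the tile that enters $S$ there, if any.

The record determines the final contents of $S$.

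For a fixed step and direction, the recorded cells form maximal straight runs along that direction. By the motion rules, each run points either at an escort in $S$ or across an edge of $\partial S$. Before any of the $t$ steps, $S$ contains at most $|E\cap S|+(t-1)|\partial S|$ escorts, so there are at most $\rho|S|$ runs. They are determined by the sets of their first and last cells, which leaves at most $(e/\rho)^{2\rho|S|}$ possibilities.

The second part of the record has $t|\partial S|\le\rho|S|$ entries. An entering tile started within distance $t$, so each entry has at most $(2t+1)^2+1\le10t^2$ values. Comparing records with goals gives

$$\Omega(\log b)\le 8t\rho\log(e/\rho)+\rho\log(10t^2).$$

Thus $t\rho\ln(e/\rho)\ge c\log b$ for an absolute constant $c>0$. For every $\lambda>0$ we have $\rho\ln(e/\rho)\le\rho\ln\lambda+1/\lambda$. Taking $\lambda=2t/c$ yields $t\rho\ln(2t/c)\ge(c/2)\log b$, which is (2). ∎

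## 5 The Makespan Upper Bound

**Theorem 5.1.** *For a feasible instance with layout $E$ and displacement at most $d$, a plan of makespan $O(d+\tau(E,d))$ can be computed in time polynomial in $n$.*

### 5.1 Proof Outline

To match the lower bound, escorts must reach all parts of the board at the rate that the cuts allow, and each must then do a logarithmic amount of useful work per step. The proof has three main parts.

- One escort solves an instance of displacement $d$ in a box of side $s$ in $O(s^2\log(d+1)/\log s)$ steps (Sec. 5.2).
- If every box has escorts, the boxes can exchange tiles and then be solved in parallel (Sec. 5.4).
- Escorts can be spread at the rate given by $\rho_E$ while moving only the tiles on a sparse system of lanes (Sec. 5.5).

The restriction to lanes is needed because spreading may carry tiles far from their goals. In Sec. 5.6 we split an instance into a constant number of pieces, each of which leaves one lane system alone. For each piece, we spread the escorts, solve the piece, and reverse the spreading.

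### 5.2 Upper Bounds for a Single Box

Consider a rectangle with sides in $[s,4s]$, where $s$ is large. Place one escort on its rim and fill all others with dummies. Let $R$ be the power of two in $(s^{1/4}/2,s^{1/4}]$. Choose a subrectangle, the *core*, that has sides divisible by $R$, lies at distance more than $R$ from the rim, and omits $O(s^{5/4})$ cells. A plan *performs* a permutation of the core if it acts on the core by that permutation and ends with the escort on the rim. It may scramble the cells outside the core.

With $O(1)$ jumps, the escort can travel along the rim to either end of an interior row and jump to the other end. Away from the rim, this shifts that row by one cell and does nothing else. Columns are shifted in the same way.

**Lemma 5.2.** *Let $\Pi=\Pi_1\times\Pi_2$ be a set of cells of diameter at most $R$, where $2\le|\Pi_1|,|\Pi_2|\le4$ and one factor has diameter at most 3. Let $g$ be an even permutation of $\Pi$, and let $s^{-1/4}\le p\le1$. Given $O(ps^2)$ disjoint translates of $\Pi$ in the core, $g$ can be performed on all of them in $O(p\log(8/p)\,s^2/\log s)$ steps.*

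*Proof.* The 3-cycles of the form

$$(i,j-u)\to(i,j)\to(i-v,j)\to(i,j-u),\qquad u,v\ne0,\tag{3}$$

that lie in $\Pi$ generate its alternating group, since their supports form a connected hypergraph on $\Pi$. As $|\Pi|\le16$, it suffices to perform (3), for fixed $u$ and $v$, at $O(ps^2)$ *sites* $(i,j)$ whose triples are disjoint. By symmetry, assume $|u|\le R$ and $|v|\le3$.

Split the sites into four classes by the parities of $\lfloor i/|v|\rfloor$ and $\lfloor j/|u|\rfloor$, and treat each class separately. Suppose a class contains a product $I\times J$. Then $I\cap(I+v)=J\cap(J+u)=\emptyset$. Shift the rows in $I$ by $u$, the columns in $J$ by $v$, the rows in $I$ by $-u$, and the columns in $J$ by $-v$. No tile of the core reaches the rim. Following each cell through the four shifts shows that they perform (3) at every site of $I\times J$ and fix the rest of the core. The cost is $O(R|I|+|J|)$.

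It remains to partition the class into products. Put

$$q=\left\lceil\frac{\log s}{8\log(8/p)}\right\rceil,$$

and divide the rows into $O(ps/q)$ groups of at most $q\lceil1/p\rceil$ rows. In each group, split the sites of each column into chunks of size $q$ and at most one smaller chunk. There are $O(ps^2/q)$ chunks in total. Chunks with the same row set $I$ form one product.

The terms $|J|$ sum to the number of chunks. Each group has at most $(e\lceil1/p\rceil)^q\le(8/p)^q\le8s^{3/8}$ possible row sets, so the terms $R|I|$ sum to $O(ps^{13/8})$. Both sums are within the claimed bound. ∎

For a power of two $r\le R$, divide the core into aligned $r\times r$ squares, called *$r$-squares*.

**Lemma 5.3.** *Let $4\le r\le R$ and $s^{-1/4}\le p\le1$. Let $\pi$ preserve every $r$-square and move $O(ps^2)$ cells. In $O(p\log(8/p)\,s^2\log r/\log s)$ steps, one can perform a permutation that preserves the $r$-squares and agrees with $\pi$ on all but four cells of each.*

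*Proof.* In each $r$-square, write $\pi$ as a product of two involutions, and delete one transposition from each involution that is odd. This changes the product on at most four cells. Each involution is now a product of disjoint double transpositions, and we perform the two in turn.

Call the 2-squares *blocks*. A double transposition shares blocks with at most 12 others, and an $r$-square has at most $r^2/4$ double transpositions. We can therefore color them with 52 colors so that those of one color use disjoint sets of blocks and number at most $r^2/16$ per $r$-square.

Fix a color. Assign to each double transposition its own 4-square within its $r$-square, and mark the at most four blocks that it meets. Index the blocks of an $r$-square by the binary digits of their coordinates. By Theorem 3.6, $O(\log r)$ layers of block exchanges take all marked blocks into their assigned 4-squares. Delete every exchange that involves no marked block. The routes of the marked blocks are unchanged, and each layer now has $O(ps^2)$ exchanges, all with the same offset. An exchange of two blocks consists of four transpositions, so Lemma 5.2 performs each layer.

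Each double transposition now lies in its own 4-square, where it is one of $O(1)$ even permutations. Perform these by Lemma 5.2, and then run the layers backward. ∎

**Lemma 5.4.** *On a rectangle with sides in $[s,4s]$, $s\ge3$, consider a feasible instance in which all but $O(s^{3/2})$ tiles are within distance $d\ge1$ of their goals. It can be solved in $O(s^2\log(d+1)/\log s)$ steps.*

*Proof.* If $s$ is bounded or $d>s^{1/10}$, use Theorem 3.3. Otherwise, bring an escort to the rim, which adds $O(s)$ exceptional tiles. Call a real tile *$r$-good* if, at this moment, it is within distance $d$ of its goal and in the same $r$-square as its goal.

Let $r$ run through the powers of two with $4d\le r\le R$. At stage $r$, choose a permutation that preserves the $r$-squares and sends every $r$-good tile to its goal. This is possible because earlier stages preserved the $r$-squares. The permutation needs to move only the current cells and the goal cells of the misplaced $r$-good tiles. Apply Lemma 5.3 to it, which leaves at most four misplaced $r$-good tiles per $r$-square.

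Before stage $r$, there are $O(ds^2/r)$ misplaced $r$-good tiles. This is trivial for the first stage. At a later stage, such a tile is either one of the $O(s^2/r^2)$ errors of the preceding stage, or it started within distance $d$ of the boundary of an $(r/2)$-square. We may thus take $p=d/r$, and the stages cost

$$O\Big(\frac{s^2}{\log s}\sum_{j\ge1}j\,2^{-j}\big(j+\log(d+1)\big)\Big)=O\Big(\frac{s^2\log(d+1)}{\log s}\Big).$$

Afterward, $O(s^{3/2}+s^{5/4}+ds^2/R)=O(s^{1.85})$ tiles are misplaced. The remaining instance is feasible, and Corollary 3.5 solves it in $O(s^{1.85}\log s)$ steps. ∎

### 5.3 Lanes and Stacks

Designate some rows and columns as *lanes*, with no two parallel lanes adjacent and no lane in the last row or column of the board. Crossings of lanes are *nodes*. The escorts that we use are called *tokens*, and all other escorts are filled with dummies.

A token on a node $(y,x)$ can be *parked* in two steps by moving it through $(y,x+1)$ to $(y+1,x+1)$. This cell lies on no lane, so moves along lanes do not affect a parked token. Any number of tokens can be parked or unparked at once.

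A set of nodes is *$c$-thin* if it has at most $c$ nodes in every row, or at most $c$ nodes in every column.

**Lemma 5.5.** *Let a rectangle contain an $h_1\times h_2$ array of nodes with $h_1=\Theta(h_2)$, and let its unparked tokens occupy a $c$-thin set, $c\ge1$. They can be moved to any $c$-thin set of the same size in $O(c)$ steps, using only lane segments between nodes of the rectangle.*

*Proof.* On a straight segment with at most $c$ escorts, any placement of the escorts can be reached in $c$ steps. Indeed, the old and new positions of the $i$th tile differ by at most $c$, and moving all tiles toward their new positions at unit speed preserves their strict order.

Suppose a set has at most $c$ nodes per row. List its tokens row by row, and move the $i$th token along its row to node column $i\bmod h_2$. The column counts are now $O(c)$ and depend only on the size of the set. Two such sets of equal size are therefore joined by a row phase, a column phase and a row phase. A set with at most $c$ nodes per column is first given $O(c)$ nodes per row by the transposed operation. ∎

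Order the array by giving the number $qh_1+i$ to the node with indices $(i,(i+q)\bmod h_2)$, for $0\le i<h_1$ and $0\le q<h_2$. Any $m$ consecutive nodes include $O(1+m/h_1)$ nodes of each row and of each column. A *stack* of $m$ tokens consists of tokens parked at the first $m$ nodes. In particular, the nodes involved in adding or removing $O(h_1)$ tokens at the top of a stack form an $O(1)$-thin set.

### 5.4 Upper Bounds for Evenly Spread Escorts

**Lemma 5.6.** *Let $s\le n$ be sufficiently large, and let $w$ be an integer with $1\le w\le s/100$. Consider an instance of displacement at most $d$, $1\le d\le s$, whose start and goal each have at least $20w$ escorts in every box of the $s$-tiling.*

*(a) If $w=\Omega(s)$, it can be solved in $O(s)$ steps.*

*(b) If $w=1$ and $d\le s^{1/10}$, it can be solved in $O(s^2\log(d+1)/\log s)$ steps.*

*Proof.* **Bricks.** Merge boxes into *bricks* by pairing boxes $1$–$2$, $3$–$4,\ldots$ in odd horizontal bands and boxes $2$–$3$, $4$–$5,\ldots$ in even bands. An unpaired box is a brick by itself. Two bricks are *neighbors* if they contain boxes that share a side, so a brick has at most six neighbors. Boxes that touch at a corner lie in neighboring bricks. Hence each tile's goal is in its own brick or in a neighbor.

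For each ordered pair $(B,B')$ of neighbors, let $\varphi=O(ds)$ be the number of tiles bound from $B$ to $B'$. Choose $\ell=O(ds/w)$ so that $\varphi\le w\ell$ for all pairs. In round $i=1,\ldots,\ell$, we will transfer

$$\lfloor i\varphi/\ell\rfloor-\lfloor(i-1)\varphi/\ell\rfloor\le w$$

of these tiles. After each round, the number of escorts in a brick is at most six below the linear interpolation of its start and goal values. It is therefore at least $14w$. During a round it drops by at most $6w$.

**Gates.** In each horizontal and each vertical band of boxes, choose $h=\lceil\sqrt{ws}\,\rceil$ lanes. Since $2w\le h\le s/10+1$, we can keep them at distance at least $s/5$ from the edges of the band, with the first $w$ lanes at distance at least $s/5$ from the last $w$.

For each two neighboring bricks, fix one box in each such that the two boxes share a side. The first $w$ lanes crossing this side form the *gate* for one direction of transfer, and the last $w$ form the gate for the other direction. Distinct gates are at distance at least $s/6$.

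Let each brick keep a stack. To move $m\le w$ tiles from $B$ to $B'$, take $m$ tokens from the top of the stack of $B'$. Place them in the chosen box of $B'$ on diagonal nodes $(i,i)$, where $i$ ranges over $m$ lanes of the gate. Jump them to the corresponding diagonal nodes in the chosen box of $B$, and add them to the stack of $B$. Exactly $m$ tiles pass through the gate, and by Lemma 5.5 this takes $O(1)$ steps. The ordered pairs of neighbors split into $O(1)$ matchings, so a whole round takes $O(1)$ steps.

**Batches.** We must also ensure that the correct tiles cross. Group the rounds into $O(1+d/w)$ *batches* of at most $b=\lfloor\varepsilon s\rfloor$ rounds. Here $\varepsilon\le1/12$ is a constant small enough that a batch lasts fewer than $s/6$ steps.

At the beginning of a batch, each brick stacks $6wb$ of its escorts, or all of them if it has fewer. In either case the stack does not run out. It never exceeds $12wb\le h^2$ tokens, so it also fits.

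Within a batch, no tile has time to pass through two different gates. Since gates are one-way, no tile crosses more than once. The moves of the batch depend only on the stack sizes, so we know in advance which cells of $B$ hold the tiles that will pass into $B'$. Before the batch, rearrange each brick internally so that its stack is in place and these cells hold real tiles bound for the respective neighbors. This *preloading* is an instance with $O(ws)$ misplaced tiles and at least $14w$ escorts. After the last batch, every tile is in its goal brick.

**Cost.** In case (a), there are $O(1)$ batches. By Theorem 3.3, each preloading takes $O(s)$ steps, as does the final rearrangement of the bricks.

In case (b), there are $O(d)$ batches, and each preloading takes $O(s\log s)$ steps by Corollary 3.5. The batches and the net effects of the preloadings change only $O(hs+ds)=O(s^{3/2})$ cells of each brick. Lemma 5.4 therefore finishes all bricks in parallel within the stated bound. ∎

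### 5.5 Spreading the Escorts

**Lemma 5.7.** *There are constants $K,t_0\ge1$ with the following property. Let $t$ be an integer with $t_0\le t\le A\le t^2$, let $F\subseteq V$ satisfy $\rho_F(t)\ge1/A$, and suppose $a=\lceil K\sqrt A\,\rceil\le n$. Then there are sets $W\subseteq F$ and $Z_0,\ldots,Z_6\subseteq V$ such that:*

*(i) each cell belongs to at most three of the $Z_j$;*

*(ii) for $s\ge1000$, the set $Z_0\cup W$ covers at most half of each box of the $s$-tiling;*

*(iii) for each $j$ and each configuration in which the cells of $W$ are empty, a plan of $O(t)$ steps confined to $Z_j$ leaves an escort in every $a\times a$ square.*

*Proof.* **Escape paths.** Let $L=\min(n,\lceil16tA\rceil)$, and let $Q$ be a box of the $L$-tiling. Either $Q=V$ or its sides are at least $16tA$. In both cases $t|\partial Q|\le|Q|/(4A)$.

Give each cell of $F\cap Q$ one unit of supply, give each edge in $Q$ capacity $t$, and let the rim of $Q$ be the sink. A cut is a set $X\subseteq Q$ that avoids the rim, and its capacity is

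$$|F\cap(Q\setminus X)|+t|\partial X|.$$

If $|X|\le|Q|/2$, the hypothesis applied to $Q\setminus X$ bounds this below by $|Q|/(2A)-t|\partial Q|\ge|Q|/(4A)$. Otherwise, $X$ meets at least $|Q|/(4L)$ rows, each containing two edges of $\partial X$. The capacity is then at least $t|Q|/(2L)\ge|Q|/(34A)$.

An integral maximum flow thus gives at least $|Q|/(34A)$ *escape paths* from distinct cells of $F\cap Q$ to the rim, with each edge used at most $t$ times. A cell lies on at most $4t+1$ paths, and a path that starts in a box contained in $Q$ visits the rim of that box. Hence, for $s\le L$,

$$\text{at most }40ts\text{ escape paths start in any box of the }s\text{-tiling.}\tag{4}$$

**The sets.** Let $\nu\le25|Q|/(K^2A)$ be the number of boxes of the $\lfloor a/4\rfloor$-tiling in $Q$. For large $K$, we can select $7\nu$ starting cells of escape paths that are congruent modulo 100 in both coordinates. Divide them equally into classes $0,\ldots,6$. Let $W$ consist of the cells selected in all the boxes $Q$.

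Define scales

$$s_i=\min\big(L,\ 11000\,t\,\lceil\sqrt t\,\rceil^{\,i}\big).$$

Since $L\le17t^3$, we have $s_4=L$. The lanes of *system $j$* are the rows and columns congruent to $2j$ modulo 14, excluding the last row and column. Join each cell of class $j$ by an L-shaped *access path* to a node of system $j$ that lies within distance 15 and in the same box of the $s_0$-tiling. All access paths are disjoint.

Let $Z_j$ be the union of the access paths of class $j$ and the rows and columns congruent to $2j$ or $2j+1$ modulo 14. A cell lies in one row, one column and at most one access path, which gives (i). In a box with sides at least 1000, the rows and columns of $Z_0$ cover at most 30% of the cells, and all access paths together cover less than 1%. This gives (ii).

For (iii), use the escorts of class $j$ as tokens on system $j$. We establish the following state for $i=0,1,\ldots$ until $s_i=L$, spending $O(t)$ steps on each $i$:

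> Each box of the $s_i$-tiling holds as many tokens as it did initially, and they form its stack.

By (4), these stacks have $O(t)$ tokens per row and per column. For $i=0$, move the tokens along their access paths. Each box has $O(t)$ nodes per row, so Lemma 5.5 forms the stacks.

**Passing to the next scale.** Let $s=s_i<L$, and let $P$ be a box of the $s_{i+1}$-tiling. It consists of $O(t)$ *small boxes* of the $s$-tiling. Call a small box *outer* if it meets the rim of $P$.

Follow the escape path of each token that originated in $P$ until it first reaches an outer box. This defines an integral flow on the adjacency graph of the small boxes, with at most $2ts$ units crossing any common side. The graph has $O(t)$ vertices and edges. After cycles are discarded, the flow therefore decomposes into $O(t)$ simple routes with integer values, each of length $O(t)$.

On a route of value $f$, dispatch its $f$ tokens over $t$ rounds, at most $\lceil f/t\rceil$ per round. Every dispatched token advances one small box per round, so all arrive within $O(t)$ rounds. In any round, at most $2s+O(t)=O(s)$ tokens cross a given side. A small box never holds more than $40ts+8ts$ tokens. These fit in its stack, because it has at least $(s/15)^2\ge48ts$ nodes.

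To carry out a round, split the adjacencies into four matchings. For each matched pair, move the net number of tokens from the top of one stack to the top of the other. By Lemma 5.5, applied to the union of the two boxes, this takes $O(1)$ steps.

All tokens of $P$ are now in the stacks of outer boxes. Those in the leftmost and rightmost boxes number $O(t)$ per row, and the others number $O(t)$ per column. Leave in place any token that already occupies a position of the desired stack of $P$. Two applications of Lemma 5.5, one for each group, move the rest to the vacant positions in $O(t)$ steps.

**Distribution.** At the last scale, each box $Q$ has a stack of $\nu$ tokens. Choose one node in each box of the $\lfloor a/4\rfloor$-tiling in $Q$, cycling through the $\Theta(a)$ lane rows of each band. The chosen nodes number $O(1+L/a^2)=O(t)$ per row, so Lemma 5.5 moves the tokens there in $O(t)$ steps. Every $a\times a$ square contains a whole box of this tiling, which proves (iii). ∎

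### 5.6 The Complete Algorithm

*Proof of Theorem 5.1.* Let $t$ be the larger of $d+\tau(E,d)$ and a sufficiently large constant, and put

$$A=\frac{t\log(t+1)}{\log(d+1)}.$$

Then $t\le A\le t^2$ and $\rho_E(t)\ge1/A$. In particular, $k\ge n^2/A$. Let $a=\lceil K\sqrt{CA}\,\rceil$, where $C\ge3$ is the integer constant fixed in Step 1. Note that

$$\frac{a^2\log(d+1)}{\log a}=O(t).\tag{5}$$

If $n<5a$, Lemma 5.4 solves the whole board in $O(t)$ steps by (5). Assume $n\ge5a$. Then $k\ge2$, so all intermediate instances below are feasible.

**Step 1: Reserving escorts.** We split the instance into two consecutive instances of displacement at most $d$. Each will have a set $F$ of cells that are empty at both its start and its goal, with $\rho_F(Ct)\ge1/(CA)$.

Traverse the board along a snake-like Hamiltonian path, and assign the cells of $E$ alternately to $E_1$ and $E_2$. A set $S\ne V$ consists of at most $|\partial S|$ intervals of this path, so

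$$|E_i\cap S|\ge\tfrac12\big(|E\cap S|-|\partial S|\big).$$

Also $|E_i|\ge k/3$. It follows that $\rho_{E_i}(t)\ge1/(3A)$ for $i=1,2$.

Draw an arc from each tile's start to its goal. The arcs partition $V$ into directed cycles and directed paths, possibly of length zero, and $E$ is the set of last cells of the paths. Define a middle configuration by leaving the tiles of paths that end in $E_1$ at their starts and putting all other tiles at their goals. For the instance from the start to the middle, take $F=E_1$.

For the instance from the middle to the goal, let $F$ consist of the first cells of the paths that end in $E_2$. Then $|E_2\cap S|-|F\cap S|$ is at most the number of arcs entering $S$. To bound this number, cover the board by squares of side $\min(2d,n)$, with bounded overlap, so that any two cells within distance $d$ share a square. In such a square $B$, at most $\min(|B\cap S|,|B\setminus S|)$ arcs enter $S$. By Lemma 3.2, the total is $O(d|\partial S|)$. Since $d\le t$, a suitable constant $C$ gives $\rho_F(Ct)\ge\rho_{E_2}(t)\ge1/(CA)$.

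Fix either of the two instances, and apply Lemma 5.7 to its set $F$ with parameters $Ct$ and $CA$.

**Step 2: Avoiding the lanes.** Call an instance *shielded* if the cells of $W$ are empty at both its start and its goal, and the two configurations agree on some $Z_j$. We split our instance into 29 consecutive shielded instances of displacement at most $d'=4000d$.

Use the $D$-tiling with $D=1000d$. Suppose that $x$ tiles must leave a box $B$ and $y$ tiles must enter it. If there is only one box, then $x=y=0$. Otherwise $x,y\le8dD\le|B|/2$. By (ii), we can reserve $\max(x,y)$ cells of $B\setminus(Z_0\cup W)$. Proceed in three phases.

1. Permute the contents of each $B\setminus W$ so that the reserved cells hold the $x$ outgoing tiles and are otherwise empty. There are enough escorts for this, since $B\setminus W$ has room for its net gain of $y-x$ tiles.
2. Send every outgoing tile to a reserved cell of its goal box.
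3. Permute the contents of each $B\setminus W$ to reach the goal.

Phase 2 is shielded by $Z_0$. Each of phases 1 and 3 is a product of two involutions that preserve the boxes and fix $W$. By (i), every transposition avoids at least one of the seven sets $Z_j$. Grouping the transpositions accordingly splits each involution into seven shielded instances. All 29 instances have displacement at most $4D=d'$.

**Step 3: Solving a shielded instance.** Apply the plan from (iii) to both the start and the goal. The plan is confined to $Z_j$, where the two agree, so the displacement remains at most $d'$. Both configurations now have an escort in every $a\times a$ square. It suffices to connect them in $O(t)$ steps and then reverse the plan.

If $d'\le a^{1/10}$, apply Lemma 5.6(b) with $s=5a$. Every box has at least 25 escorts, and the cost is $O(t)$ by (5).

Otherwise $\log(d+1)=\Omega(\log t)$, so $A=O(t)$. Put $s=4000t\ge d'$. If $s\le n$, every box of the $s$-tiling has at least $\lfloor s/a\rfloor^2=\Omega(s)$ escorts, and Lemma 5.6(a) takes $O(t)$ steps. If $s>n$, Theorem 3.3 takes $O(n^2/k+n)=O(A+t)=O(t)$ steps.

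Finally, $t=O(n^2)$, and the construction uses only flows, greedy colorings, explicit move sequences and the cited algorithms. It therefore runs in polynomial time. ∎

## 6 Tight Makespan Bounds for Specific Layouts

We now evaluate Theorem 3.1 in several cases, summarized in Table 1. Put

$$\kappa=\min(k,N),\qquad H=\frac{N\log(d+1)}{\log(N+1)}.$$

| Layout | Worst optimal makespan at displacement at most $d$ |
|---|---|
| One escort, anywhere | $\Theta\big(n^2\log(d+1)/\log n\big)$ |
| $k$ escorts, worst placement | $\Theta\big(d+H/\kappa+H^{1/2}/\kappa^{1/4}\big)$ |
| $N\ge2$ tiles on the unbounded grid, worst start | $\Theta\big(d+N^{1/4}\sqrt{\log(d+1)/\log N}\big)$ |
| $O(n^2/a^2)$ escorts meeting every $a\times a$ square, $2\le a\le n$ | $\Theta\big(d+a^2\log(d+1)/\log a\big)$ |
| Cells independently empty with a fixed probability in $(0,1)$ | $\Theta\big(d+(\log n)^{1/4}\sqrt{\log(d+1)/\log\log n}\big)$ with high probability |

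*Table 1: Matching lower and upper bounds. In the last row, the constants depend on the probability.*

**Corollary 6.1.** *The bounds in Table 1 hold. Those in the second and third rows are attained whenever the set of occupied cells has $O(\sqrt\kappa)$ boundary edges, where $\kappa=N$ on the unbounded grid.*

*Proof.* **Worst placement.** Every layout satisfies

$$\rho_E(t)=\Omega\big(\min(\kappa,t\sqrt\kappa)/N\big).\tag{6}$$

Indeed, if $|S|\ge N+\kappa/2$, then $|E\cap S|/|S|\ge1-N/|S|\ge\kappa/(3N)$. Otherwise $|S|\le3N/2$ and $|V\setminus S|\ge\kappa/2$. Lemma 3.2 then gives $|\partial S|\ge\min(\sqrt{|S|},\sqrt{\kappa/2})$, so $|\partial S|/|S|=\Omega(\sqrt\kappa/N)$.

Let $t=\lceil c(H/\kappa+H^{1/2}/\kappa^{1/4})\rceil$ with $c\ge1$. Then $t\ge N^{1/4}/\sqrt{\log(N+1)}$, so $\log(t+1)=\Omega(\log(N+1))$. Also $t\min(\kappa,t\sqrt\kappa)\ge cH$. By (6), this $t$ satisfies (1) when $c$ is a large constant, which proves the upper bound.

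If $|\partial E|=O(\sqrt\kappa)$, the sets $S=V$ and $S=V\setminus E$ show that (6) is tight. If $\tau\le N^2$, then (1) forces $\tau\min(\kappa,\tau\sqrt\kappa)=\Omega(H)$, which gives the lower bound. If $\tau>N^2$, then $d+\tau\ge2N\sqrt d=\Omega(H+1)$, which also suffices. The first row is the case $k=1$.

**Unbounded grid.** Any instance fits on a board with $k\ge N$ and $n>d$, so the second row gives the upper bound. For the lower bound, fix a start with $O(\sqrt N)$ boundary edges. It has finitely many goals of displacement at most $d$, and a sufficiently large board contains an optimal unbounded-grid plan for each. The lower bound on that board therefore applies.

**Evenly spread escorts.** Cover the board by $a\times a$ squares so that each cell lies in at most four. Summing over the squares shows that $\rho_E(t)$ is at least a quarter of the least supply of a square viewed as its own board. Hence $\rho_E(t)\ge1/(4a^2)$, while $\rho_E(t)\le k/n^2=O(1/a^2)$. For $d\le a^4$, (1) gives $\tau=\Theta(a^2\log(d+1)/\log a)$. For larger $d$, both $d+\tau$ and the claimed expression are $\Theta(d)$.

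**Random escorts.** Let $\theta$ be the probability that a cell is empty. For suitable constants $c_1,c_2>0$, two events hold with high probability. By independence of disjoint squares, some square of side $\lfloor c_1\sqrt{\log n}\rfloor$ has no escort. By a Chernoff bound and a union bound, every square of side $\lceil c_2\sqrt{\log n}\,\rceil$ has escort density at least $\theta/2$.

The first event bounds the supply from above. The second, together with (6) in each square and the covering argument, bounds it from below. Thus

$$\rho_E(t)=\Theta\big(\min(1,t/\sqrt{\log n})\big)\quad\text{for all }t.$$

This is the function in (6) with $N=\kappa=\lceil\log n\rceil$, so the calculation for the second row applies. ∎

Theorem 3.1 also measures the cost of CFC itself. In classical MAPF, the second motion rule is weakened to forbid only exchanges across an edge. In that model, every instance of displacement $d$ on our board can be solved in $O(d)$ steps (Demaine et al. 2019, Theorems 3 and 4 of the arXiv version).

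**Corollary 6.2.** *Among feasible instances with layout $E$ and with goal different from the start, the largest optimal stretch is $\Theta(\tau(E,1))$. So is the largest ratio of the optimal GSTP makespan to the optimal classical MAPF makespan. For $N\ge2$ tiles on the unbounded grid, both maxima over all starts are $\Theta(N^{1/4}/\sqrt{\log N})$.*

*Proof.* An instance of displacement exactly $d$ has optimal classical makespan $\Theta(d)$, so the two quantities agree up to constants. Since $\log(d+1)\le d$, condition (1) gives $\tau(E,d)\le d\,\tau(E,1)$. Theorem 5.1 therefore bounds the stretch by $O(\tau(E,1))$, and Theorem 4.1 with $d=1$ shows that this is attained. The last statement follows in the same way from the third row of Table 1. ∎

Since $\rho_E(1)\le\rho_E(t)\le t\rho_E(1)$, a family of layouts admits constant stretch exactly when $\rho_E(1)$ is bounded away from zero on it. That is, every region $S$ must satisfy $|E\cap S|+|\partial S|=\Omega(|S|)$.

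## 7 Conclusion and Discussion

On an obstacle-free square board, the escort supply $\rho_E$ determines the worst GSTP makespan at every displacement, up to a constant factor. It also determines how much longer plans can become when CFC is imposed. The placement of the escorts matters as well as their number. With half of the cells empty, the worst stretch is constant for a checkerboard layout, is $\Theta((\log n)^{1/4}/\sqrt{\log\log n})$ with high probability when cells are emptied independently, and is $\Theta(\sqrt{n/\log n})$ for a solid block of tiles.

The constants in our construction are large, and we make no claim that it is practical. Three questions remain: (1) which law holds on very elongated boards or with obstacles, where long straight jumps are restricted; (2) whether the same law holds in higher dimensions; and (3) whether the logarithmic saving can be realized on boards of realistic size.

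## References

Beneš, V. E. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Demaine, E. D.; Demaine, M. L.; Eisenstat, S.; Lubiw, A.; and Winslow, A. 2011. Algorithms for Solving Rubik's Cubes. In *Proc. ESA*.

Demaine, E. D.; Fekete, S. P.; Keldenich, P.; Meijer, H.; and Scheffer, C. 2019. Coordinated Motion Planning: Reconfiguring a Swarm of Labeled Robots with Bounded Stretch. *SIAM Journal on Computing* 48(6). arXiv:1801.01689.

Fekete, S. P.; Keldenich, P.; Krupke, D.; and Mitchell, J. S. B. 2022. Computing Coordinated Motion Plans for Robot Swarms: The CG:SHOP Challenge 2021. *ACM Journal of Experimental Algorithmics* 27. arXiv:2103.15381.

Fekete, S. P.; Kosfeld, R.; Kramer, P.; Neutzner, J.; Rieck, C.; and Scheffer, C. 2024. Coordinated Motion Planning: Multi-Agent Path Finding in a Densely Packed, Bounded Domain. arXiv:2409.06486.

Ford, L. R.; and Fulkerson, D. R. 1958. Constructing Maximal Dynamic Flows from Static Flows. *Operations Research* 6(3).

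Gozon, M.; and Yu, J. 2024a. On Computing Makespan-Optimal Solutions for Generalized Sliding-Tile Puzzles. In *Proc. AAAI*. arXiv:2312.10887.

Gozon, M.; and Yu, J. 2024b. Optimally Solving Colored Generalized Sliding-Tile Puzzles: Complexity and Bounds. In *Proc. WAFR*. arXiv:2410.14947.

Luna, R.; and Bekris, K. E. 2011. Push and Swap: Fast Cooperative Path-Finding with Completeness Guarantees. In *Proc. IJCAI*.

Lupanov, O. B. 1956. On Rectifier and Switching-and-Rectifier Schemes. *Doklady Akademii Nauk SSSR* 111.

McManamon, L.; and Yu, J. 2026. Makespan Bounds for Synchronous Pebble Motion on Graphs. arXiv:2611.05839.

Nechiporuk, E. I. 1963. Rectifier Networks. *Doklady Akademii Nauk SSSR* 148.

Wilson, R. M. 1974. Graph Puzzles, Homotopy, and the Alternating Group. *Journal of Combinatorial Theory, Series B* 16(1).
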